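\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\x}{\mathbf x}
\newcommand{\z}{\mathbf z}
\newcommand{\cc}{\mathbf c}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{A deterministic sparse FFT for small convex supports,
with and without phases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider arrays $\x$ on a grid of side $N=2^J$ in a fixed dimension $d$.
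The support is unknown, apart from a bound $m$ on the size of its convex
hull; for a full-dimensional hull this size is comparable to the volume.
We first give a deterministic algorithm that computes every such array from
its exact Fourier transform in ${\cal O}(m\log^d m)$ operations, and a
noise-tolerant version that costs a further factor $\log N$.

Our main result is that for $d\ge2$ the Fourier phases are not needed if
the values at the vertices of the hull are generic. Let the hull be
full-dimensional and fit into a cube of side $N/2$, and let $\|\x\|_1\le1$.
Let the real parts of the values at its vertices be independent, with
densities bounded by $K\ge m$. All other values are arbitrary. Then, with
probability at least $1-1/K$, a deterministic algorithm recovers $\x$, up to
the trivial ambiguities, from ${\cal O}(m\log^{d-1}m\,\log N)$ Fourier
intensities at fixed positions. For a constant $C=C(d)$ it tolerates all
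noise of size $\delta\le K^{-C}$, has error at most $K^C\delta$, and takes
$m\log^{{\cal O}(1)}(N/\delta)$ operations in real arithmetic.
\end{abstract}

\noindent
\textbf{Key words.} sublinear sparse FFT, convex support, phase retrieval,
unknown support, smoothed analysis\\
\textbf{AMS Subject classifications.} 65T50, 94A12, 65H04, 11H06

\section{Introduction}

Plonka and Wannenwetsch \cite{PW16} showed that a vector of length $N=2^J$,
supported on an unknown interval of length $m$, can be computed
deterministically from its Fourier transform in ${\cal O}(m\log m)$
operations. They motivate the support assumption by X-ray microscopy.
In that application, however, the object has two or three dimensions, its
shape and orientation are unknown, and the detector records only the modulus
of the Fourier transform. We show that a deterministic algorithm of nearly
linear cost in $m$ survives all three difficulties. The loss of the phases
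requires the values at the corners of the object to be generic and the noise
to be inverse polynomial.
\smallskip

{\bf Related work.}
The deterministic sparse FFT algorithms in \cite{Iwe10,LN20,PvW21} treat
supports without geometric structure, at a cost that is quadratic in the
sparsity. Faster methods exist for intervals and blocks in one dimension,
see \cite{PW16,BZI19} and, with randomization, \cite{CKSZ17}. If the method
of \cite{PW16} is applied along each axis, its cost is governed by the
bounding box of the support, which has volume of order $m^d$ for an oblique
needle. All these methods use the phases.
\smallskip

For $d\ge2$, oversampled Fourier intensities determine almost every finitely
supported array up to trivial ambiguities, because almost every polynomial
in several variables is irreducible \cite{BS79,Hay82}. The iterations used
in practice \cite{Fie82} come without a recovery guarantee. Barnett, Epstein,
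Greengard and Magland \cite{BEGM20} showed that the problem can be severely
ill-conditioned, and that a loose bound on the support typically destroys
even the local Lipschitz continuity of the inverse map. There are guarantees
for random masks \cite{CLS15,HL26,CJWX26}, a fast algorithm for a restricted
class of objects \cite{BTDE24}, and stability estimates for sparse random
supports \cite{ZZ26}.
\smallskip

The idea of retrieving the phase by separating the complex zeros of the
intensity into two ``zero sheets'' goes back to \cite{IL87,LFB87}. Connected
components and monodromy are used to factor polynomials in
\cite{BCGW93,SVW04}; see \cite{KMYZ08} for an approach by linear algebra.
We follow the zero sheet idea. We know of no published result which proves,
for this or any other method, noise tolerance and nearly linear cost for
supports of arbitrary unknown shape.
\medskip

{\bf Notations.}
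Let $N=2^J\ge2$, $m\ge2$ and $\omega_N:=\e^{-2\pi\ii/N}$. An array is a
finitely supported sequence $\x=(x_\alpha)_{\alpha\in\Z^d}$ of complex
numbers, and
$$\widehat x_k:=\sum_\alpha x_\alpha\,\omega_N^{\ip\alpha k},
\qquad k\in(\Z/N\Z)^d.$$
The {\it hull} $P$ of $\x$ is the convex hull of its support. The vertices
of $P$ are called {\it corners}. The {\it size} of $P$ is the number of
lattice points in $P-P$. An interval of $n$ points has size $2n-1$, and the
size of a $d$-dimensional lattice polytope is comparable to its volume.
We say that $P$ {\it fits into a cube of side $n$} if any two of its points
differ by less than $n$ in each coordinate. We write
$h_P(\rho):=\max_{\alpha\in P}\ip\alpha\rho$; on $\C^d$ the pairing
$\ip\cdot\cdot$ is bilinear.

The intensities $|\widehat x_k|^2$ do not change under translation,
multiplication by a unimodular constant, or passage to the {\it twin}
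$(\overline{x_{-\alpha}})_\alpha$. By ${\rm dist}(\x,\x')$ we denote the
Euclidean distance, minimized over these trivial ambiguities.

An {\it operation} is an arithmetic operation or a comparison of real numbers,
an evaluation of an elementary function, or an integer operation on indices
of logarithmic length. Implied constants depend only on $d$.
\medskip

{\bf Our contribution.}
The first theorem concerns data with phases. It holds for every array.

\begin{theorem}\label{thmA}
Let the hull of $\x$ have size at most $m$ and fit into a cube of side $N$.
There are deterministic algorithms, reading $\widehat\x$ at positions that
depend only on $N$ and $m$, with the following properties. Indices are
recovered modulo $N$.

{\rm (a)} From ${\cal O}(m\log^{d-1}m)$ exact values, $\x$ is computed in
${\cal O}(m\log^dm)$ operations.

{\rm (b)} From ${\cal O}(m\log^{d-1}m\,\log N)$ values with errors bounded by
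a given $\delta$, an array $\widetilde\x$ is computed in
${\cal O}(m\log^dm\,\log N)$ operations. Its support is contained in that of
$\x$, and $\|\x-\widetilde\x\|_\infty={\cal O}(m^{3/2}\delta)$.
\end{theorem}

Our main theorem dispenses with the phases.

\begin{theorem}\label{thmB}
For every $d\ge2$ there are a constant $C$ and a deterministic algorithm with
the following property. Let $P$ be a $d$-dimensional lattice polytope of size
at most $m$ that fits into a cube of side $N/2$, and let $K\ge m$. Let $\x$
be supported in $P$, with $\|\x\|_1\le1$. Assume that the numbers
$\re x_\alpha$ at the corners of $P$ are independent random variables with
densities bounded by $K$, and that the rest of $\x$ is fixed arbitrarily.

Then the following holds with probability at least $1-1/K$. For all
$0<\delta\le K^{-C}$ and all data $y_k$ with
$\big|y_k-|\widehat x_k|^2\big|\le\delta$, the algorithm, given
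$N,m,K,\delta$ but not $P$, returns an array $\x'$ with
$${\rm dist}(\x,\x')\le K^C\delta .$$
It reads ${\cal O}(m\log^{d-1}m\,\log N)$ of the $y_k$, at positions that
depend only on $N$ and $m$, and it takes
${\cal O}\big(m\log^dm\,\log N+m\log^C(1/\delta)\big)$ operations.
\end{theorem}

For example, take any real or complex array with such a hull and
$\|\x\|_1\le1/2$. Add to each corner an independent number that is uniform
in $[0,m^{-10}]$. Then the theorem applies with $K=m^{10}$. For a rectangular
image only four pixels are changed. The support may have holes or several
components, and the interior may be smooth, symmetric or piecewise constant.
The constant $C$ is large, and we make no claim of practical efficiency.

The proofs rest on three facts. First, every convex hull is mapped
injectively by one of a few axis-parallel dyadic periodizations with
${\cal O}(m)$ entries. Second, at every point of complex frequency space some
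corner carries a largest monomial. Perturbing the corners alone therefore
makes each zero sheet connected in a quantitative sense. Third, these sheets
are covered by a nearly linear number of cells, on each of which the
intensity is close to a polynomial of logarithmic degree.

We take the use of periodizations and the bitwise location of an index from
\cite{PW16}. Our family of lattices is a dyadic relative of the one that
Bambah and Woods \cite{BW71} used for Danzer's problem. The cell decomposition
extends the univariate one of Moroz \cite{Mor21} to two variables and
arbitrary Newton polygons. The random model is a form of smoothed analysis
\cite{ST04}.
\medskip

{\bf Organization of the paper.}
Section 2 collects the tools. Theorem \ref{thmA} is proved in Section 3 and
Theorem \ref{thmB} in Section 4. Section 5 discusses the assumptions.

\section{Preliminaries}

Let $N_1,\dots,N_d$ divide $N$, and let $\kappa\in\Z^d$. We consider the
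modulated periodization $\z^{(\kappa)}$ with entries
\begin{equation}\label{per}
z^{(\kappa)}_\ell:=\sum_{\alpha\equiv\ell}x_\alpha\,\omega_N^{\ip\alpha\kappa},
\qquad \ell\in\prod_l\Z/N_l\Z .
\end{equation}
The following lemma is the multivariate form of a computation in \cite{PW16}.

\begin{lemma}\label{lemper}
The array $\z^{(\kappa)}$ is the inverse discrete Fourier transform of the
values of $\widehat\x$ at $\kappa+(k_1N/N_1,\dots,k_dN/N_d)$, $0\le k_l<N_l$.
Errors of modulus at most $\delta$ in these values change $\z^{(\kappa)}$ by
at most $\delta$ in the Euclidean norm.
\end{lemma}

\begin{proof}
The value in question is
$\sum_\alpha x_\alpha\omega_N^{\ip\alpha\kappa}\prod_l\omega_{N_l}^{\alpha_lk_l}$,
and the product depends only on the residue class of $\alpha$. The second
claim follows from Parseval's identity.
\end{proof}

We use four published results.

\begin{itemize}
\item[(T1)] {\it Yomdin's quantitative Sard theorem} \cite[Chapter 1]{YC04}.
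Let $T$ be a real polynomial of degree at most $D$ on a ball of radius $r$ in
$\R^n$. Its values at the points where $|\nabla T|\le\gamma$ can be covered by
$C(n,D)$ intervals of length $\gamma r$.

\item[(T2)] {\it Bernstein's theorem} \cite{Ber75}. For a Laurent polynomial
$g$ in two variables and $w\in\R^2$, let $g^w$ be the sum of those terms whose
exponents maximize $\ip\cdot w$; thus $g^0=g$. If the Newton polygons of $g_1$
and $g_2$ have positive mixed area, then for some $w\in\R^2$ the polynomials
$g_1^w$ and $g_2^w$ have a common zero in $(\C\setminus\{0\})^2$.

\item[(T3)] {\it Semi-algebraic sets in fixed dimension}
\cite[Chapters 11 and 16]{BPR06}. Let a subset of $\R^4$ be given by a bounded
number of polynomial inequalities of degree at most $D$. In $D^{{\cal O}(1)}$
operations one can find its connected components, a semi-algebraic description
of each, and a real algebraic sample point in each. Within the same bound one
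can test two such components for intersection, and test a point for
membership in such a component.

\item[(T4)] {\it Root finding} \cite{Pan02}. If the zeros of a polynomial of
degree $n$ lie in the unit disc, they can be approximated within $2^{-b}$ in
$n\log^{{\cal O}(1)}(nb)$ operations.
\end{itemize}

The next lemma bounds the measure of the bad corner values.

\begin{lemma}\label{lemsard}
Let $B\ge2$ and $0<\eps<1$. Let $\Omega\subset\C^n$, $n\le2$, have diameter at
most $B$. Let $g,g_1,g_2$ be holomorphic and bounded by $B$ in the
$1/B$-neighborhood of $\Omega$. Then each of the following sets has Lebesgue
measure at most $B^{{\cal O}(1)}\eps^{1/2}$:

{\rm (a)} the set of $s\in\R$ such that $|s+g|\le\eps$ and $|\nabla g|\le\eps$
at some point of $\Omega$;

{\rm (b)} for $n=1$, the set of $(s,t)\in\R^2$ such that $|s+g_1|\le\eps$ and
$|t+g_2|\le\eps$ at some point of $\Omega$.
\end{lemma}

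\begin{proof}
(a) Cover $\Omega$ by $B^{{\cal O}(1)}\eps^{-1/2}$ balls of radius
$\eps^{1/8}/(10B)$ with centers in $\Omega$. On one ball, let $T$ be the Taylor
polynomial of $g$ of degree $8$. By Cauchy's estimates, $g-T$ and its gradient
are ${\cal O}(B^2\eps)$. Apply (T1) to $\re T$, whose real gradient has length
$|\nabla T|$. The values $s$ arising from this ball lie in ${\cal O}(1)$
intervals of length ${\cal O}(B^2\eps)$.

(b) Cover $\Omega$ by $B^{{\cal O}(1)}\eps^{-1}$ discs of radius
$\eps^{1/2}/(10B)$ with centers in $\Omega$. On one disc, $g_1$ and $g_2$ are
affine up to ${\cal O}(B\eps)$. By symmetry we may assume $|g_2'|\le|g_1'|$ at
the center. Then $g_2=\lambda g_1+\mu+{\cal O}(B\eps)$ with constants $\mu$ and
$|\lambda|\le1$. So $s$ lies in an interval of length ${\cal O}(B\eps^{1/2})$,
and for given $s$ the number $t$ lies in an interval of length
${\cal O}(B\eps)$. Each disc contributes area ${\cal O}(B^2\eps^{3/2})$.
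\end{proof}

We also need a classical minimum modulus estimate.

\begin{lemma}\label{lemmin}
There is an absolute constant $C_*\ge2$ with the following property. Let
$\varphi$ be holomorphic in the unit disc with $|\varphi|\le1$, and let
$|w_0|\le1/4$. Then $|\varphi|\ge|\varphi(w_0)|^{C_*}$ on some circle $|w|=r$
with $1/4\le r\le1/2$.
\end{lemma}

\begin{proof}
We may assume $\varphi(w_0)\ne0$. Blaschke factorization gives
$-\log|\varphi|=U+\sum_kG(\cdot,a_k)$, where $U\ge0$ is harmonic, the $a_k$ are
the zeros, and $G(w,a)=\log|(1-\bar aw)/(w-a)|$. We have
$\max_{|w|=r}G(w,a)=G(r,|a|)$ and
$$\int_{1/4}^{1/2}G(r,|a|)\,dr={\cal O}(1-|a|)={\cal O}(G(w_0,a)).$$
By Harnack's inequality, $U={\cal O}(U(w_0))$ for $|w|\le1/2$. Hence the mean
over $r\in[1/4,1/2]$ of $\max_{|w|=r}(-\log|\varphi|)$ is
${\cal O}(-\log|\varphi(w_0)|)$.
\end{proof}

\section{Reconstruction of $\x$ from Fourier data with phases}

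For $i=(i_1,\dots,i_d)$ with nonnegative integer entries, put
$|i|:=\sum_li_l$ and $\Lambda_i:=2^{i_1}\Z\times\dots\times2^{i_d}\Z$.

\begin{theorem}\label{thmpack}
There is a constant $C_d$ such that the following holds whenever
$2^L\ge C_dm$. For every lattice polytope $P$ of size at most $m$ there is an
$i$ with $|i|=L$ such that the lattice points of $P$ are distinct modulo
$\Lambda_i$.
\end{theorem}

\begin{proof}
Let $W$ be the linear span of $Q:=P-P$. We may assume $k:=\dim W\ge1$. Equip
$W$ with the norm whose unit ball is $Q$, and denote the successive minima of
a lattice in $W$ by $\lambda_1\le\dots\le\lambda_k$. We have to find $i$ with
$\lambda_1(\Lambda_i\cap W)>1$. The theorems of Minkowski and van der Corput
used below can be found in \cite{Cas59}.

Start with $i=0$. After $t$ steps, let $\Gamma_t:=\Lambda_i\cap W$, and let $v$
be a shortest nonzero vector of $\Gamma_t$. Since $v/2\notin\Lambda_i$, some
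quotient $v_l/2^{i_l}$ is odd. Increase this $i_l$ by one. Then $\Gamma_{t+1}$
has index $2$ in $\Gamma_t$ and does not contain $v$. So it contains $2v$, and
for every $w\in\Gamma_t$ it contains $w$ or $w+v$. Applying this to $k$
independent vectors $w$, we obtain
\begin{equation}\label{minima}
\lambda_k(\Gamma_{t+1})\le\lambda_k(\Gamma_t)+\lambda_1(\Gamma_t).
\end{equation}

Put $\mu_t:=(\det\Gamma_t/\vol_kQ)^{1/k}=2^{t/k}\mu_0$. Minkowski's first
theorem gives $\lambda_1(\Gamma_t)\le2\mu_t$. Moreover
$\lambda_k(\Gamma_0)\le1$, because the lattice points of $Q$ span $W$. Summing
(\ref{minima}) yields $\lambda_k(\Gamma_L)\le1+3k\mu_L$.

By van der Corput's theorem, $\vol_kQ\le2^km\det\Gamma_0$. Hence
$\mu_L^k\ge2^{-k}C_d$, and in particular $\mu_L\ge1$ for large $C_d$.
Minkowski's second theorem now gives
$$\lambda_1(\Gamma_L)\ge\frac{2^k\mu_L^k}{k!\,\lambda_k(\Gamma_L)^{k-1}}
\ge\frac{2^k\mu_L}{k!\,(4k)^{k-1}},$$
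which exceeds $1$ if $C_d$ is large enough.
\end{proof}

The good index $i$ is not known in advance. We recognize a suitable one by the
absence of cancellation. Let $e_1,\dots,e_d$ be the unit vectors.

\begin{algorithm}\label{algA} (Sparse FFT for convex supports)\\
\textbf{Input:} $N=2^J$, $m$, $\delta$, and access to $\widehat\x$ with errors
at most $\delta$.
\begin{enumerate}
\item Take the least $L$ with $2^L\ge C_dm$. Put $\eta:=2^{L/2}\delta$ and
$$H:=\{0\}\cup\{2^te_l:\ 0\le t<J,\ 1\le l\le d\}.$$
\item For each $i$ with $|i|=L$ and each $\kappa\in H$, compute by an FFT the
approximation $\widetilde\z^{(i,\kappa)}$ of (\ref{per}) with periods
$N_l=\min(2^{i_l},N)$.
\item Choose an $i$ that maximizes
$\min_{\kappa\in H}\|\widetilde\z^{(i,\kappa)}\|_1$.
\item For each $\ell$ with $|\widetilde z^{(i,0)}_\ell|>10m\eta$, determine an
index $\alpha$ modulo $N$ as follows. If $r=\alpha_l\bmod2^t$ is known, put
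$\kappa=2^{J-t-1}e_l$. Let the next binary digit of $\alpha_l$ be the
$\beta\in\{0,1\}$ that minimizes
$$\big|\widetilde z^{(i,\kappa)}_\ell
-(-1)^\beta\omega_{2^{t+1}}^r\widetilde z^{(i,0)}_\ell\big|.$$
When all digits are found, set
$\widetilde x_\alpha:=\widetilde z^{(i,0)}_\ell$.
\end{enumerate}
\textbf{Output:} the entries found in step 4; all others are zero.
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thmA}]
(b) There are ${\cal O}(\log^{d-1}m)$ indices $i$ and ${\cal O}(\log N)$
shifts, and each FFT has ${\cal O}(m)$ entries. This gives the stated costs.
By Lemma \ref{lemper}, each computed periodization has $\ell_1$-error at most
$\eta$.

Since $P$ fits into a cube of side $N$, replacing $2^{i_l}$ by
$\min(2^{i_l},N)$ creates no new congruence between its lattice points. Hence
the index from Theorem \ref{thmpack} satisfies
$\|\z^{(i,\kappa)}\|_1=\|\x\|_1$ for all $\kappa$. For the index chosen in
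step 3 it follows that
\begin{equation}\label{nocancel}
\|\z^{(i,\kappa)}\|_1\ge\|\x\|_1-2\eta,\qquad\kappa\in H.
\end{equation}

Let $\alpha\ne\gamma$ be support points in the same residue class, with
$|x_\gamma|\le|x_\alpha|$. As $\alpha\not\equiv\gamma$ modulo $N$, the number
$\omega_N^{\ip{\gamma-\alpha}\kappa}$ takes both values $1$ and $-1$ on $H$.
Further,
$$\min_\pm|x_\alpha\pm x_\gamma|\le(|x_\alpha|^2+|x_\gamma|^2)^{1/2}
\le|x_\alpha|+|x_\gamma|/2 .$$
So some $\kappa\in H$ gives
$\|\z^{(i,\kappa)}\|_1\le\|\x\|_1-|x_\gamma|/2$, and (\ref{nocancel}) implies
$|x_\gamma|\le4\eta$.

The support has at most $m$ points. If $x_\alpha$ is a largest entry in the
class $\ell$, we therefore have
$$\big|\widetilde z^{(i,\kappa)}_\ell-x_\alpha\omega_N^{\ip\alpha\kappa}\big|
\le5m\eta,\qquad\kappa\in H.$$A class treated in step 4 thus meets the support. For the correct digit of
$\alpha$, the quantity in step 4 is at most $10m\eta$. For the wrong digit it
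is at least $2|\widetilde z^{(i,0)}_\ell|-10m\eta>10m\eta$. Hence $\alpha$ is
found. All entries that are not reported have modulus at most $15m\eta$, which
is ${\cal O}(m^{3/2}\delta)$.

(a) For $\delta=0$ we use $H=\{0,e_1,\dots,e_d\}$ in steps 2 and 3. By
(\ref{nocancel}), the triangle inequality is an equality in every class and
for every $\kappa\in H$. Two support points $\alpha,\gamma$ of one class then
satisfy $\omega_N^{\alpha_l}=\omega_N^{\gamma_l}$ for all $l$, so they
coincide. We read off $x_\alpha=z_\ell^{(i,0)}$ and
$\omega_N^{\alpha_l}=z_\ell^{(i,e_l)}/z_\ell^{(i,0)}$.
\end{proof}

\section{Reconstruction of $\x$ from noisy Fourier intensities}

We now assume the hypotheses of Theorem \ref{thmB}. Multiplying $K$ by a
constant affects only $C$, so we may suppose that $K/m$ exceeds a large
constant. Several thresholds below are fixed negative powers of $K$, chosen in
the order in which they appear. The exponent $C$ in $\delta\le K^{-C}$ is
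chosen last. The proof has five steps:\\
(1) the computation of the autocorrelation and a reduction to the plane,\\
(2) the regularity of $\x$,\\
(3) the connectedness of the zero sheets,\\
(4) their separation in nearly linear time, and\\
(5) the evaluation of the components of $\x$.
\medskip

\noindent
{\bf (1) The autocorrelation and the reduction to the plane.}

The intensities are the Fourier transform of the autocorrelation $\cc$, where
$c_\gamma:=\sum_\alpha x_{\alpha+\gamma}\overline{x_\alpha}$. Each vertex
$\gamma$ of $Q:=P-P$ is in exactly one way a difference $\alpha-\beta$ of
points of $P$. These points are corners, and
$c_\gamma=x_\alpha\overline{x_\beta}$. So $Q$ is almost surely the hull of
$\cc$, and it lies in $(-N/2,N/2)^d$.

The size of $Q$ is at most $4^dm$. Indeed, two lattice points of $2Q$ that are
congruent modulo $4$ differ by four times a lattice point of $Q$.
Algorithm \ref{algA} therefore returns an array $\widetilde\cc$, supported in
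$Q$, with
\begin{equation}\label{cerr}
\|\cc-\widetilde\cc\|_1\le K^3\delta .
\end{equation}
Under condition (R3) below, no vertex of $Q$ is lost. Then the hull of
$\widetilde\cc$ is exactly $Q$.

We next move $Q$ into a small box. Choose $\beta_1,\dots,\beta_d\in Q$
successively, each at maximal distance from the span of its predecessors,
taking the lexicographically largest point in case of a tie. These points are
vertices, so they are found by scanning the support of $\widetilde\cc$.
If $\sum_lt_l\beta_l\in Q$, Gram--Schmidt orthogonalization gives
$|t_l|\le1+\sum_{j>l}|t_j|$. Thus
$$h_Q(w)={\cal O}\big(|(\ip{\beta_l}w)_{l=1}^d|\big).$$
The vectors $(\ip{\beta_l}w)_l$, $w\in\Z^d$, form a lattice of determinant
${\cal O}(\vol Q)={\cal O}(m)$. Lattice reduction \cite{LLL82} finds, in
${\cal O}(\log N)$ operations, a basis whose product of lengths is within a
constant factor of the determinant. We obtain a basis $w_1,\dots,w_d$ of
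$\Z^d$ for which the positive integers $a_l:=h_Q(w_l)$ have product
${\cal O}(m)$. Define
$$\Pi(\alpha):=\Big(\ip{w_1}\alpha,\
\sum_{l=2}^d\ip{w_l}\alpha\prod_{2\le j<l}(2a_j+1)\Big).$$
This linear map depends only on $Q$. It maps the set
$${\cal B}:=\{\alpha\in\Z^d:\ |\ip{w_l}\alpha|\le a_l\text{ for all }l\}
\supset Q\cap\Z^d$$
bijectively onto a rectangle with ${\cal O}(m)$ lattice points. In particular,
it is injective on $P\cap\Z^d$.

Relabel $\x$, $\cc$ and $\widetilde\cc$ by $\Pi$. The planar array $\x$ has the
planar array $\cc$ as its autocorrelation. Its hull $\Pi(P)$ has interior
points, and each corner of $\Pi(P)$ carries the value of a corner of $P$. We
may condition on the values at the remaining corners of $P$.

From now on $\x,\cc,P,Q$ denote the planar objects. After a translation, the
bounding box of $P$ is $[0,n_1]\times[0,n_2]$. Here $n_1,n_2\ge1$ are known
from $Q$, and
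$$n_1n_2={\cal O}(m),\qquad|(n_1,n_2)|\le K/2 .$$
If $\beta,\beta'$ are independent lattice points of $Q$, then Cramer's rule
gives
\begin{equation}\label{cramer}
|\rho|\le K\max\big(|\ip\beta\rho|,|\ip{\beta'}\rho|\big)\le Kh_Q(\rho),
\qquad\rho\in\R^2.
\end{equation}

\noindent
{\bf (2) Regularity.}

For $\zeta=(u,v)$ in $X:=(\C/2\pi\ii\Z)^2$ we write $\rho=\re\zeta$ and put
$$p(\zeta):=\sum_\alpha x_\alpha\e^{\ip\alpha\zeta},\quad
p^*(\zeta):=\sum_\alpha\overline{x_\alpha}\e^{-\ip\alpha\zeta},\quad
f(\zeta):=p(\zeta)p^*(\zeta)=\sum_\gamma c_\gamma\e^{\ip\gamma\zeta}.$$
Square brackets denote moduli relative to the largest monomial:
$$[p]:=|p|\,\e^{-h_P(\rho)},\qquad[p^*]:=|p^*|\,\e^{-h_{-P}(\rho)},\qquad
[f]:=|f|\,\e^{-h_Q(\rho)}=[p][p^*].$$
A derivative gets the same weight as the function itself. The brackets of the
three functions are at most $1$, those of their gradients at most $K$, and
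those of their second derivatives at most $K^2$. Over a distance of at most
$1/K$, each weight changes by a factor less than $2$. We say that a corner
$\alpha$ {\it dominates} $p$ at $\zeta$ if $\ip\alpha\rho=h_P(\rho)$, and that
it dominates $p^*$ if $-\ip\alpha\rho=h_{-P}(\rho)$.

Let $M_l$ be the power of two with $n_l<M_l\le2n_l$, and put
$$u_k:=\frac1{n_1}+\frac{2\pi\ii k}{M_1},\quad0\le k<M_1,\qquad
v_j:=\frac1{n_2}+\frac{2\pi\ii j}{M_2},\quad0\le j<M_2.$$
The sets $\{v=v_j\}$ and $\{u=u_0\}$ are the {\it reconstruction lines}. Given
$\eps_1\le1/K$, put
$$R:=1/\eps_1,\qquad\tau:=\eps_1^2/K^4 .$$
Let $\cal L$ consist of the reconstruction lines and of all lines $\{u=w\}$ and
$\{v=w\}$ with
$$\re w\in\tfrac\tau{10}\big(\Z+\tfrac12\big),\qquad|\re w|\le R+1,\qquad
\im w\in\tfrac\tau{10}\Z\cap[0,2\pi).$$
On such a line, $\partial$ denotes the derivative in the free variable. We call
$\x$ {\it regular} if
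\begin{itemize}
\item[(R1)] $[p]+[\nabla p]\ge\eps_1$ on $X$;
\item[(R2)] $[f]+[\partial f]\ge\eps_2$ on every line in $\cal L$;
\item[(R3)] $[f](u_k,v_j)\ge\eps_2$ for all $k,j$, and $|x_\alpha|\ge\eps_2$ at
every corner of the original polytope.
\end{itemize}

\begin{theorem}\label{thmreg}
There are constants $C_1,C_2\ge1$ such that, with $\eps_1=K^{-C_1}$ and
$\eps_2=K^{-C_2}$, the random array $\x$ of Theorem \ref{thmB} is regular with
probability at least $1-1/K$.
\end{theorem}

\begin{proof}
{\it Condition (R1).} Let $\eps$ be small and $T:=\log(1/\eps)$. Suppose that
$[p]+[\nabla p]\le\eps$ at $\zeta$, and let $\alpha$ dominate $p$ there. Write
$$\e^{-\ip\alpha\zeta}p(\zeta)=s+g(\zeta),\qquad s:=\re x_\alpha .$$
The function $g$ does not depend on $s$. At $\zeta$ we have $|s+g|\le\eps$ and
$|\nabla g|\le K\eps$.

We first move $\zeta$ into a bounded set. For $\gamma\in P\cap\Z^2$ let
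$D_\gamma(\rho):=\ip{\alpha-\gamma}\rho\ge0$. Consider the polyhedron of all
$\rho'$ that satisfy
$$D_\gamma(\rho')=D_\gamma(\rho)\ \text{ if }D_\gamma(\rho)\le T,\qquad
D_\gamma(\rho')\ge T\ \text{ otherwise}.$$
It contains $\rho$, and it contains no line because $P$ has interior points.
So it has a vertex $\rho'$. At $\rho'$ two independent forms $D_\gamma$ take
values in $[0,T]$, whence $|\rho'|\le KT$ by (\ref{cramer}). Replace
$\re\zeta$ by $\rho'$. Then $\alpha$ still dominates, and each monomial
$\e^{\ip{\gamma-\alpha}\zeta}$ changes by at most $\eps$. So $|s+g|$ and
$|\nabla g|$ are at most $2K\eps$ at the new point.

Let $\Omega$ be the set where $\alpha$ dominates, $|\rho|\le KT$ and
$\im\zeta\in[0,2\pi]^2$. Within distance $1/K$ of $\Omega$ we have $|g|\le2$.
We condition on all variables except $s$, apply Lemma \ref{lemsard}(a), and sum
over the corners. The probability that such a point $\zeta$ exists is at most
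$(KT)^{{\cal O}(1)}\eps^{1/2}$. This is less than $1/(3K)$ for
$\eps=\eps_1=K^{-C_1}$ with large $C_1$.
\smallskip

{\it Condition (R2).} Now $\eps_1$ is fixed, and $\cal L$ has
$K^{{\cal O}(1)}$ elements. Take a new small $\eps$, with $T=\log(1/\eps)$.
Consider one line of $\cal L$, say $\{v=w\}$, so that
$\tau/20\le|\re w|\le R+1$. We claim that
\begin{equation}\label{three}
[p]+[\partial p]\ge\eps,\qquad[p^*]+[\partial p^*]\ge\eps,\qquad
[p]+[p^*]\ge\eps
\end{equation}
hold on the whole line, except with probability
$(KT)^{{\cal O}(1)}\eps^{1/2}$.

Put $B_0:=K|\re w|+T$, and divide $p$ and $p^*$ by their dominating monomials.
For $\re u\ge B_0$, the dominating corners lie in the extreme columns of $P$
and do not depend on $u$. The normalized monomials of the same column are
constant, and all others have modulus at most $\eps$. The same holds for
$\re u\le-B_0$. After replacing $\eps$ by $2K\eps$, it thus suffices to
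consider $|\re u|\le B_0$. The first two inequalities in (\ref{three}) are then
handled by Lemma \ref{lemsard}(a) with $n=1$, exactly as above.

For the third one, let $\Omega$ be the part of this range where a corner
$\alpha$ dominates $p$ and a corner $\beta$ dominates $p^*$. We have
$\alpha\ne\beta$, since $\rho\ne0$. Put $s:=\re x_\alpha$, $t:=\re x_\beta$ and
$M:=\e^{\ip{\beta-\alpha}\zeta}$. Then
$$\e^{-\ip\alpha\zeta}p=s+Mt+G_1,\qquad\e^{\ip\beta\zeta}p^*=t+Ms+G_2,$$
where $G_1,G_2$ do not depend on $s$ and $t$. By (\ref{cramer}),
$|M|=\e^{-h_Q(\rho)}\le\e^{-\tau/(20K)}$ on $\Omega$. Within distance
$\tau/(20K^2)$ of $\Omega$ we still have $|M|\le\e^{-\tau/(40K)}$. So the
functions
$$g_1:=\frac{G_1-MG_2}{1-M^2},\qquad g_2:=\frac{G_2-MG_1}{1-M^2}$$
are holomorphic and ${\cal O}(K/\tau)$ in this neighborhood. If $[p]$ and
$[p^*]$ are ${\cal O}(K\eps)$ at a point of $\Omega$, then $|s+g_1|$ and
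$|t+g_2|$ are ${\cal O}(K^2\eps/\tau)$ there. Lemma \ref{lemsard}(b) and
summation over the pairs $(\alpha,\beta)$ prove the claim.

Choose $\eps$ to be a fixed power of $1/K$, so small that (\ref{three}) holds
on all lines with probability at least $1-1/(3K)$. Put $\eps_2:=\eps^3/K^2$.
Suppose that $[f]<\eps_2$ at a point of one of the lines, and that
$[p^*]\ge\eps/2$ there; the case $[p]\ge\eps/2$ is symmetric. Then
$[p]\le2\eps^2/K^2$, hence $[\partial p]\ge\eps/2$, and
$$[\partial f]\ge[\partial p][p^*]-[p][\partial p^*]
\ge\eps^2/4-2\eps^2/K\ge\eps_2 .$$

{\it Condition (R3).} At a fixed point, each of the events $[p]<\eps$ and
$[p^*]<\eps$ confines the real part of a corner value to an interval of length
$2\eps$, once the other variables are given. The same holds for
$|x_\alpha|<\eps$. There are at most $K$ such events, so (R3) fails with
probability at most $2K^2\eps$. We may assume that this is at most $1/(3K)$.
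\end{proof}

From now on $\x$ is regular, and no further probability is involved.
\medskip

\noindent
{\bf (3) Connectedness of the zero sheets.}

The zero set of $f$ is the union of the zero sets of $p$ and $p^*$. Noise joins
these two sheets near the points where they cross. We show that each sheet can
be traversed without coming close to such a point.

\begin{theorem}\label{thmconn}
There is a fixed power $b\le\eps_2/4$ of $1/K$ with the following property.
For regular $\x$, all zeros of $p$ with $|\rho|\le R$ and $[\nabla f]\ge\eps_2$
lie in one connected subset of
$$\{\zeta\in X:\ f=0,\ [\nabla f]\ge b,\ |\rho|\le R+1\}.$$
The same is true for $p^*$.
\end{theorem}

\begin{proof}
The map $\zeta\mapsto-\overline\zeta$ exchanges the two sheets and preserves
$|\rho|$ and $[\nabla f]$. So it suffices to treat $Z:=\{p=0\}$, which is a
smooth complex curve by (R1).
\smallskip

{\it The curve $Z$ is connected.} Suppose that $p=p_1p_2$, where $p_1,p_2$ are
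Laurent polynomials in $(\e^u,\e^v)$ and neither is a monomial. Their Newton
polygons are not points, and they are not parallel segments, since their sum
is $P$. So their mixed area is positive. By (T2), some $p^w=p_1^wp_2^w$
vanishes together with its gradient at a point $\zeta$. Then $[p]+[\nabla p]$
tends to zero along $\zeta+\lambda w$ as $\lambda\to\infty$, contrary to (R1).
Thus $p$ is irreducible, and an irreducible complex algebraic curve is
connected.
\smallskip

{\it The set $Z_R:=Z\cap\{|\rho|\le R\}$ is connected.} The function $|\rho|^2$
is proper on $Z$. At a critical point with $\rho\ne0$, the form $\ip\rho\cdot$
vanishes on the complex tangent line. So $\nabla p$ is a complex multiple of
$\rho$, and $|\ip{\nabla p}\rho|=|\nabla p|\,|\rho|$. Put
$D_\gamma:=h_P(\rho)-\ip\gamma\rho\ge0$. Since $p=0$ at this point,
$$\eps_1|\rho|\le\big|\ip{\nabla p}\rho-h_P(\rho)\,p\big|\,\e^{-h_P(\rho)}
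\le\sum_\gamma|x_\gamma|\,D_\gamma\e^{-D_\gamma}<1 .$$
Hence there is no critical point with $|\rho|\ge R$. The gradient flow retracts
$Z$ onto the compact set $Z_R$, which is therefore connected.
\smallskip

{\it Small discs with good boundaries.} Let $\zeta'=(u',v')\in Z_R$. By (R1) we
may assume $[\partial_up](\zeta')\ge\eps_1/2$; otherwise we exchange the
variables. Put $r:=\eps_1/(10K^2)$. For $|u-u'|=r$ and $|v-v'|\le\tau$,
$$\big|p(u,v)-\partial_up(\zeta')(u-u')\big|\,\e^{-h_P(\re\zeta')}
\le K^2r^2+2K\tau<\eps_1r/2 .$$
By Rouch\'e's theorem, the part of $Z$ in this bidisc is the graph $u=\psi(v)$
of a holomorphic function. On the unit disc define
$$\varphi(w):=\tfrac12\,\e^{-h_{-P}(\re\zeta')}\,
p^*\big(\psi(v'+\tau w),\,v'+\tau w\big).$$
Then $[p^*]/4\le|\varphi|\le[p^*]\le1$ at corresponding points.

Some line $\{v=v'+\tau w_0\}$ with $|w_0|\le1/4$ belongs to $\cal L$. Where it
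meets the graph, (R2) gives $\eps_2\le[\partial p][p^*]\le K[p^*]$. So
$|\varphi(w_0)|\ge\eps_2/(4K)$. Lemma \ref{lemmin} provides an open disc
$\Delta\subset Z$ containing $\zeta'$, with compact closure, on whose boundary
circle
$$[p^*]\ge\eps_3:=(\eps_2/K^2)^{C_*}.$$
Put $\Gamma:=Z\cap\{[p^*]\ge\eps_3,\ |\rho|\le R+1\}$. Then
$\partial\Delta\subset\Gamma$.
\smallskip

{\it Joining the circles.} Cover $Z_R$ by finitely many such discs, none
contained in another. We claim that if two of them, $\Delta$ and $\Delta'$,
intersect, then so do their boundaries. Suppose not. The connected set
$\Delta'$ meets $\Delta$ and its complement, so it meets $\partial\Delta$.
As $\partial\Delta$ is connected and avoids $\partial\Delta'$, we get
$\partial\Delta\subset\Delta'$. Likewise $\partial\Delta'\subset\Delta$. Then
$\Delta\cup\Delta'$ is a compact Riemann surface, on which $\e^u$ and $\e^v$
would be constant. This is impossible.

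Since $Z_R$ is connected, the union of all the boundary circles is thus a
connected subset of $\Gamma$.

Finally, let $\zeta\in Z_R$ with $[\nabla f]\ge\eps_2$, so that
$[p^*]\ge\eps_2/K$. It lies in one of the discs $\Delta$, and
$|\varphi|\ge\eps_2/(4K)$ there. By the maximum principle, the closure of the
component of $\Delta\cap\{|\varphi|>\eps_2/(8K)\}$ that contains $\zeta$ meets
$\partial\Delta$. This closure lies in $\Gamma$. So all these points $\zeta$
lie in one component of $\Gamma$. On $\Gamma$ we have
$[\nabla f]=[\nabla p][p^*]\ge b:=\eps_1\eps_3$.
\end{proof}

\noindent
{\bf (4) Separation of the sheets in nearly linear time.}

Put $a:=b^2/K^{15}$. A mesh that resolves distances of order $a$ would be far
too large. Instead we use about $m$ cells and compute inside each of them
symbolically.

\begin{lemma}\label{lemcells}
The square $|\rho_1|,|\rho_2|\le R+1$ can be covered by closed trapezoids $U$
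with disjoint interiors, arranged in horizontal rows, with the following
properties.

{\rm (a)} Each set $\{\zeta\in X:\rho\in U\}$ is tiled by cells
$U+\ii(\theta+V_U)$. Here $V_U$ is a parallelogram and $\theta$ runs through a
rectangular grid. Lifted to $\C^2$, each cell touches at most eight other cells
over $U$. There are ${\cal O}(m\log^2K)$ cells in total.

{\rm (b)} For each $U$ there is a vertex $\alpha$ of $Q$ with
$0\le h_Q(\rho)-\ip\alpha\rho\le6$ on $U$.

{\rm (c)} On each cell, the functions $\e^{-\ip\alpha\zeta}f$,
$\e^{-\ip\alpha\zeta}\partial_uf$ and $\e^{-\ip\alpha\zeta}\partial_vf$ are
approximated within $a$ by polynomials $F_0,F_1,F_2$ in $(u,v)$ of degree
${\cal O}(\log K)$.

All these objects are computed from $\widetilde\cc$ in
$m\log^{{\cal O}(1)}K$ operations.
\end{lemma}

\begin{proof}
We treat $\rho_2\ge0$; the other half is obtained by reflecting the second
coordinate. Let $r_0:=1/M_2$, and let $R'$ be the least power of two with
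$R'\ge R+2$. Fix $r\in\{r_0,2r_0,4r_0,\dots,R'\}$.

The function $\sigma\mapsto h_Q(\sigma,r)$ is convex and piecewise linear, with
integer slopes between $-n_1$ and $n_1$. Its second derivative is a measure
$\nu$ of mass $2n_1$ whose atoms have integer weights. Call a dyadic interval
$I$ of length $t$ {\it fine} if $t\,\nu(3I)\le4$, where $3I$ is the closed
concentric interval of length $3t$. Bisect $[-R',0]$ and $[0,R']$ repeatedly,
stopping at fine intervals. All resulting lengths exceed $1/n_1$.

If a resulting interval has length $t<R'$, then its parent $I'$ satisfies
$\nu(3I')\ge\max(2/t,1)$. The intervals $3I'$ of one length overlap at most four
times. Hence there are ${\cal O}(n_1\min(t,1))$ resulting intervals of length
$t$.

For such an interval $I$, with center $\sigma_0$, put
$T_1:=\max(1,1/t)$, $T_2:=\max(1,1/r)$ and
\begin{align*}
U&:=\{\lambda(\sigma,r)-(0,r_0):\ \sigma\in I,\ 1\le\lambda\le2\},\\
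V_U&:=\{\theta\in\R^2:\ |\theta_1-\sigma_0\theta_2/r|\le\pi/T_1,\
|\theta_2|\le\pi/T_2\}.
\end{align*}
The trapezoids $U$ cover the upper half of the square. The translates of $V_U$
by $\frac{2\pi}{T_1}\Z\times\frac{2\pi}{T_2}\Z$ tile the plane in rows, and they
give $T_1T_2$ cells over $U$. For fixed $r$ and $t$ we get ${\cal O}(n_1n_2)$
cells. Both $r$ and $t$ take ${\cal O}(\log K)$ values, which proves (a).

Let $\alpha$ be a vertex of $Q$ that maximizes $\ip\cdot{(\sigma_0,r)}$. For
$\gamma\in Q$ put
$$j:=\gamma_1-\alpha_1,\qquad D:=\ip{\alpha-\gamma}{(\sigma_0,r)}\ge0 .$$
Since $I$ is fine, $h_Q(\sigma,r)\le\ip\alpha{(\sigma,r)}+4$ at
$\sigma=\sigma_0\pm t$. Therefore
\begin{equation}\label{key}
t|j|\le D+4 .
\end{equation}
For $\rho\in U$ we obtain
\begin{equation}\label{decay}
\ip{\gamma-\alpha}\rho
=\lambda\big(j(\sigma-\sigma_0)-D\big)-(\gamma_2-\alpha_2)r_0\le6-D/2 .
\end{equation}
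This proves (b).

For (c) we replace $\cc$ by $\widetilde\cc$ and drop all terms with $D>D_0$,
where $D_0$ is a large constant multiple of $\log K$. By (\ref{cerr}) and
(\ref{decay}), the three functions change by at most $a/2$. By (\ref{key}), the
remaining exponents occupy ${\cal O}(T_1\log K)$ columns, each with
${\cal O}(T_2\log K)$ consecutive entries.

Further,
$$\ip{\gamma-\alpha}\theta=j(\theta_1-\sigma_0\theta_2/r)-D\theta_2/r .$$
Together with (\ref{key}) and the identity in (\ref{decay}), this shows that
$\ip{\gamma-\alpha}\zeta$ varies by ${\cal O}(D_0)$ on a cell. Fix
$\rho^0\in U$, and expand each remaining exponential at the point
$\rho^0+\ii\theta$ of the cell. Taylor polynomials of degree ${\cal O}(D_0)$
have total error at most $a/2$.

The coefficient of $F_0$ with multi-index $k=(k_1,k_2)$ is
$$\sum_{\gamma:\,D\le D_0}\widetilde c_\gamma\,\frac{(\gamma-\alpha)^k}{k!}\,
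\e^{\ip{\gamma-\alpha}{\rho^0}}\,\e^{\ii\ip{\gamma-\alpha}\theta}.$$
For $F_1$ and $F_2$ there is an extra factor $\gamma_1$ or $\gamma_2$. For all
grid points $\theta$ together, this is one FFT of a $T_1\times T_2$
periodization. So the cost per cell is $\log^{{\cal O}(1)}K$.
\end{proof}

For $\eta\ge1$ define
$$E(\eta):=\{\zeta\in X:\ [f]\le a\eta,\ [\nabla f]\ge b/\eta\},\qquad
E:=E(1)\cap\{|\rho|\le R+1\}.$$

\begin{theorem}\label{thmlabel}
Let $\x$ be regular and $\delta\le K^{-C}$. After $m\log^{{\cal O}(1)}K$
operations on $\widetilde\cc$, one can assign a label to any given point of $E$
in $\log^{{\cal O}(1)}K$ operations. The label is constant on connected subsets
of $E$. A zero of $p$ and a zero of $p^*$ never get the same label.
\end{theorem}

\begin{proof}
On $E(K^4)$ we have $[p][p^*]\le aK^4=b^2/K^{11}$. We also have
$[p]+[p^*]\ge[\nabla f]/K\ge b/K^5$. These inequalities exclude $[p]=[p^*]$.
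Hence
\begin{equation}\label{sign}
\text{the sign of $[p]-[p^*]$ is constant on connected subsets of $E(K^4)$.}
\end{equation}

For a cell $A$ consider the compact semi-algebraic set
$$Y_A(\eta):=\{\zeta\in A:\ |F_0|\le a\eta,\ |(F_1,F_2)|\ge b/\eta\}.$$
For $1\le\eta\le K^3$, parts (b) and (c) of Lemma \ref{lemcells} give
\begin{equation}\label{nest}
A\cap E(\eta)\subset Y_A(K\eta),\qquad Y_A(\eta)\subset E(K\eta).
\end{equation}

Let $Y_U$ be the union of the sets $Y_A(K^3)$ over the cells above $U$. By (T3)
we compute the components of each $Y_A(K^3)$, and we merge intersecting
components of neighboring cells. Neighbors are taken in $\C^2$, so a cell may
also be compared with its own translates by $2\pi\ii\Z^2$. This yields the
components of $Y_U$.

It remains to connect different trapezoids. If two of them touch, then a vertex
of one lies in the other. Call the former $U$ and the latter $U'$. A point
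lies in at most four trapezoids, so each $U$ is responsible for ${\cal O}(1)$
pairs. For every cell $A$ over $U$, compute a sample point in each component
$W$ of
$$Y_A(K)\cap\{\rho\in U'\}.$$
By (\ref{nest}), $W\subset E(K^2)$, and hence $W\subset Y_U\cap Y_{U'}$. Being
connected, $W$ lies in one component of $Y_U$ and in one component of $Y_{U'}$.
We find them by locating the sample point, using bisection and (T3), and we
declare them equivalent. The labels are the classes of the equivalence
relation that is generated in this way. The cost is $\log^{{\cal O}(1)}K$ per
cell.

A point $\zeta\in E$ belongs to $Y_U$ for every $U$ that contains $\rho$. If
$\rho\in U\cap U'$, then $\zeta$ lies in one of the sets $W$, again by
(\ref{nest}). So $\zeta$ has a unique label, which is found by point location.
The labels divide $E$ into finitely many disjoint closed sets, and they are
therefore constant on connected subsets.

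Components that we declared equivalent share a point, and all components lie
in $E(K^4)$. By (\ref{sign}), the sign of $[p]-[p^*]$ is constant on each class.
It is negative at zeros of $p$ and positive at zeros of $p^*$.
\end{proof}

\noindent
{\bf (5) Evaluation of the components of $\x$.}

Consider a reconstruction line $\{v=v_j\}$; the line $\{u=u_0\}$ is treated in
the same way. There $f$ is a Laurent polynomial in $z=\e^u$ with exponents
between $-n_1$ and $n_1$. The moduli of its coefficients have sum at most $\e$.
Letting $\re u\to\pm\infty$ in (R2), we see that both extreme coefficients have
modulus at least $\eps_2/(\e K)$. So there are $2n_1$ zeros, and they satisfy
$|z|^{\pm1}={\cal O}(K/\eps_2)$. In particular $|\rho|={\cal O}(\log K)$, which
is less than $R$.

At each zero $[\partial f]\ge\eps_2$. By Taylor's formula, on the circle of
radius $r\le\eps_2/(10K^2)$ around it in the $u$-plane we have
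$[f]\ge\eps_2r/4$. Thus the zeros are simple, and they are at least
$\eps_2/(10K^2)$ apart. Exactly $n_1$ of them belong to $p$, and $n_1$ belong
to $p^*$.

Let $\widetilde f$ be formed from $\widetilde\cc$. By (\ref{cerr}) and
Rouch\'e's theorem, it has exactly one zero within $5K^3\delta/\eps_2$ of each
zero of $f$ on the line. By degree, these are all its zeros. We rescale $z$ and
apply (T4), which gives every zero of $f$ with error $K^{{\cal O}(1)}\delta$.

For large $C$, the segment from a computed zero to the true one lies in $E$.
The connected sets of Theorem \ref{thmconn} lie in $E$ as well. By Theorem
\ref{thmlabel}, the computed zeros on all reconstruction lines therefore
receive exactly two labels, one for $p$ and one for $p^*$.

Choose one of the labels. Let $g$ be $p$ or $\e^{n_1u+n_2v}p^*$, accordingly.
Then $g$ is a polynomial in $(\e^u,\e^v)$ of bidegree $(n_1,n_2)$, and its
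coefficients form $\x$ or a translate of the twin. Let $q_j$ and $q$ be the
monic polynomials, in $\e^u$ and $\e^v$ respectively, with the chosen zeros on
$\{v=v_j\}$ and on $\{u=u_0\}$. Then
\begin{equation}\label{ratio}
\frac{g(u_k,v_j)}{g(u_0,v_0)}
=\frac{q_j(\e^{u_k})}{q_j(\e^{u_0})}\cdot\frac{q(\e^{v_j})}{q(\e^{v_0})}.
\end{equation}
All right-hand sides are evaluated in ${\cal O}(m\log^2m)$ operations, using
product trees and FFTs.

By (R3) and $[\nabla f]\le K$, the zeros are at least $\eps_2/(2K)$ away from
the points $(u_k,v_j)$. With the computed zeros, each linear factor in
(\ref{ratio}) thus has relative error $K^{{\cal O}(1)}\delta$. There are
${\cal O}(K)$ factors, so a bound of the same form holds for the quotient.
Moreover, $\eps_2\le|g(u_k,v_j)|\le\e^2$.

We apply an inverse FFT of size $M_1\times M_2$, and divide the entry with index
$\alpha$ by $\e^{\alpha_1/n_1+\alpha_2/n_2}$. This gives the coefficients of
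$g/g(u_0,v_0)$ with Euclidean error $K^{{\cal O}(1)}\delta$. We scale them to
have norm $|\widetilde c_0|^{1/2}$. Since $c_0=\|\x\|_2^2\ge\eps_2^2$, the result
is within $K^{{\cal O}(1)}\delta$ of the planar array, up to the trivial
ambiguities.

To return to $\Z^d$, translate the result so that an entry of largest modulus
is at the origin. The error is less than $\eps_2/2$, so this entry corresponds
to a point of the true support. The corresponding translate of the original
array, or of its twin, is supported in $\cal B$. We therefore restrict the
result to $\Pi({\cal B})$ and invert $\Pi$ there. This does not increase the
error.
\smallskip

We collect the steps.

\begin{algorithm}\label{algB} (Sparse FFT for convex supports without phases)\\
\textbf{Input:} $N=2^J$, $m$, $K$, $\delta$, and access to the intensities $y_k$.
\begin{enumerate}
\item Compute $\widetilde\cc$ by Algorithm \ref{algA} with size bound $4^dm$,
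taking indices in $(-N/2,N/2)^d$.
\item Compute the map $\Pi$, and pass to the plane.
\item Build the cells of Lemma \ref{lemcells} and the labels of Theorem
\ref{thmlabel}.
\item Compute the zeros of $\widetilde f$ on the reconstruction lines. Keep
those that have the same label as the first one.
\item Evaluate (\ref{ratio}), apply an inverse FFT, rescale, translate, and
invert $\Pi$.
\end{enumerate}
\textbf{Output:} an array $\x'$ with ${\cal O}(m)$ entries.
\end{algorithm}

Only step 1 reads data, and its cost is given by Theorem \ref{thmA}(b). Step 2
takes ${\cal O}(m\log m+\log N)$ operations, including the computation of the
planar hull. Steps 3 to 5 take $m\log^{{\cal O}(1)}(1/\delta)$ operations, since
$K\le1/\delta$. On an irregular input, the algorithm is stopped as soon as a
step fails or these bounds are exceeded. For regular $\x$ we have shown that
${\rm dist}(\x,\x')\le K^{{\cal O}(1)}\delta$ for all admissible noise. Together
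with Theorem \ref{thmreg}, this proves Theorem \ref{thmB}. \qed

\section{Remarks on the assumptions}

\begin{remark}
Theorem \ref{thmB} cannot hold for all arrays. If $\x$ is a convolution of two
arrays, then replacing one factor by its twin preserves all intensities and
in general changes $\x$ nontrivially. For collinear supports such
factorizations are the rule, since a polynomial in one variable splits into
linear factors.
\end{remark}

\begin{remark}
The theorem is consistent with the ill-conditioning found in \cite{BEGM20} for
loose support bounds. For example, for fixed $\gamma\ne0$ the array
$\big(x_\alpha+t(x_{\alpha-\gamma}-x_{\alpha+\gamma})\big)_\alpha$ is at distance
of order $t$ from $\x$ as $t\to0$, while its intensities differ only by
${\cal O}(t^2)$. This competitor is a nontrivial convolution, so it is not
regular. We do not assert that every array fitting the data is close to $\x$.
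We assert that the algorithm finds $\x$ whenever $\x$ is regular. It first
determines $P-P$ exactly, and this excludes competitors with a larger hull.
\end{remark}

\begin{remark}
Our bounds count operations in real arithmetic, and stability refers to errors
in the data. We have not analyzed rounding errors or implemented Algorithm
\ref{algB}. The exponent in the noise threshold comes from Lemmas \ref{lemsard}
and \ref{lemmin}, and the power of the logarithm comes mainly from (T3). We have
not tried to optimize either of them.
\end{remark}

\end{document}
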